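# Universal Transients in the Dynamic Recovery of Block Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamic system D-BSS recovers block sparse signals by descending the Group-lasso cost, and its support settles if no block of the equilibrium lies on the threshold. This paper studies what can happen before it settles. For every block length $m\ge2$ and every $d$, we construct one measurement matrix, with arbitrarily small block RIP constant and logarithmically many rows, whose transients are universal. Given any continuous curve in $\mathbb R^d$, some noiseless signal on a fixed support makes $d$ designated blocks follow the signs of its coordinates and, relative to a reference block, their positive parts. This holds to any accuracy after a rescaling of time. The system then converges to the correct support with a margin of half the threshold. Hence the number of switches has no bound in terms of the matrix, the threshold, the sparsity and the margin. The matrix is specially designed, and the signals are very large compared with the threshold.

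*Keywords:* Block Sparsity, Dynamic System, Support Switching, Universality

## 1. Introduction

Many problems in signal processing ask for a sparse vector $a_0\in\mathbb R^N$ given $M\ll N$ measurements [1],
$$y=\Phi a_0+\text{noise}. \tag{1}$$
When the nonzero entries occur in blocks, the standard estimator is the Group-lasso [2, 3]. Such estimators can be computed by analog circuits. The *Locally Competitive Algorithm* (LCA) [4] does this for the $\ell_1$ penalty. A block activation function appears in [5], and the resulting system was analyzed under the name D-BSS by Ren, Wei, Yu, Zhang and Sun [6].

A basic question about these systems is how they find the support. The support eventually stops changing if the equilibrium stays away from the threshold. This was proved for LCA in [7], for a related network in [8], and for D-BSS in [6, Theorem 3]. These theorems do not bound the number of switches, which [7] examines by simulation. For LCA, the restricted isometry property (RIP) bounds the size of the active set when the threshold is large enough or suitably decreased [9]. A firing-rate variant is nonexpansive in a suitable norm and converges linear-exponentially [10].

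There are good reasons to expect a simple transient. D-BSS has symmetric weights, it descends a convex function, and its Jacobian has real nonpositive eigenvalues wherever it exists. Moreover, the known complexity results use resources that one fixed D-BSS circuit lacks. Lasso paths can have exponentially many pieces, but the dimension must grow [11]. Convex gradient flows can spiral, but the examples in [12] use specially interpolated objectives. The closest result is that of Šíma and Orponen [13], who simulate any convergent discrete network by a symmetric Hopfield network. Their energy is nonconvex, and their network grows with the one being simulated.

The contributions of this paper are as follows. Firstly, we prove that one fixed D-BSS circuit can reproduce every continuous curve during its transient. This happens under favorable recovery conditions: block RIP, a block sparse signal, no noise, zero initial state and a nondegenerate equilibrium. Secondly, we deduce that a designated part of the support can run through any finite sequence of patterns. Thirdly, we identify the mechanism, which requires blocks of length at least two. A block that slides along its threshold sphere turns symmetric weights into a skew-symmetric force.

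Several ideas are borrowed. Driving a symmetric network by an internal clock appears in [13], and breaking reciprocity by time modulation is familiar in wave physics [14]. Lemma 2 adapts the universal formula of Boshernitzan [15] and uses dither [16]. Lemma 1 is a version of Tikhonov's theorem [17].

Section 2 presents the system and the main result. Section 3 contains the proof, Section 4 gives consequences, and Section 5 concludes.

## 2. The Dynamic System and Its Transients

### *2.1. Block Sparse Recovery by D-BSS*

A vector $a\in\mathbb R^N$, $N=lm$, is divided into blocks $a[1],\dots,a[l]\in\mathbb R^m$. All vector norms are Euclidean, and $p_+=\max(p,0)$ entrywise. For $\lambda>0$, the Group-lasso cost is
$$V_b(a)=\tfrac12\|y-\Phi a\|^2+\lambda\sum_s\|a[s]\|. \tag{2}$$
With unit time constant, D-BSS is the system
$$\dot x=-x+a+\Phi^T(y-\Phi a),\qquad a=h(x),\qquad x(0)=0, \tag{3}$$
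where $h(x)[s]=(1-\lambda/\|x[s]\|)_+\,x[s]$. The map $h$ is 1-Lipschitz, and $q=x-a$ is the blockwise projection of $x$ onto balls of radius $\lambda$. The support at time $t$ is
$$\Omega(t)=\{s:\|x[s](t)\|\ge\lambda\}.$$
The block RIP constant $\delta_k$ is the least number such that $\big|\|\Phi a\|^2-\|a\|^2\big|\le\delta_k\|a\|^2$ whenever $a$ has at most $k$ nonzero blocks.

### *2.2. Main Result*

**Theorem 1.** *For every $d\ge1$ there is an integer $K$ with the following property. Let $m\ge2$, $\lambda>0$, $k\ge K$, $0<\delta<1$, and let $l$ be large enough in terms of $d,k,\delta$. Then there are a matrix $\Phi\in\mathbb R^{M\times lm}$ with*
$$\delta_k\le\delta,\qquad M\le C\delta^{-2}k(m+\log l)\quad(C\text{ absolute}),$$
*a set $S$ of $K$ blocks, and distinct blocks $s_0,\dots,s_d\notin S$, such that the following holds.*

*For every continuous $v:[0,1]\to\mathbb R^d$ and every $0<\varepsilon<1$, there are a signal $a_0$ with block support $S$ and a time $T>0$ for which the solution of (3) with $y=\Phi a_0$ has these properties.*

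*(i) For all $\theta\in[\varepsilon,1]$ and $1\le i\le d$, we have $a[s_0](\theta T)\ne0$ and*
$$\left|\frac{\|a[s_i](\theta T)\|}{\|a[s_0](\theta T)\|}-v_i(\theta)_+\right|<\varepsilon .$$
*Moreover, $s_i\in\Omega(\theta T)$ if $v_i(\theta)\ge\varepsilon$, and $s_i\notin\Omega(\theta T)$ if $v_i(\theta)\le-\varepsilon$.*

*(ii) The state converges to a point $\hat x$, and $h(\hat x)=h(a_0)$ is the unique minimizer of (2). Moreover, $\|\hat x[s]\|\ge2\lambda$ for $s\in S$, and $\|\hat x[s]\|\le\lambda/2$ for $s\notin S$.*

The matrix, the threshold and the support are chosen before the curve and the accuracy. Only the nonzero entries of the signal vary.

Write $\mathbf e=(1,0)^T$ and $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Superscripts $(1),(2)$ denote the coordinates of a planar vector.

The idea can be seen from an informal calculation. Just outside the threshold circle, in direction $\nu$, the derivative of $h$ is nearly $\nu\nu^T$. Place several planar blocks there and couple them by $\Gamma\otimes J$, which is symmetric when $\Gamma$ is skew. After removing the common factor $e^{-t}$, radial perturbations $p$ create tangential perturbations at rate $\Gamma p$. These produce no output. If $\nu$ turns slowly, however, they are converted back into radial perturbations, so that $\ddot p$ is nearly proportional to $\Gamma p$.

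Theorem 2 (Section 3.2) shows that a second-order equation with such a term is universal. Theorem 3 (Section 3.5) derives that equation rigorously from a network built in Section 3.3. Section 3.6 converts the network into a measurement matrix.

## 3. Theoretical Analysis: Construction and Universality

### *3.1. Separation of Time Scales*

The following lemma will be used three times.

**Lemma 1.** *Let $F(\tau,\xi,\psi)$ and $H(\tau,\xi,\psi)$ be locally Lipschitz, and globally Lipschitz in $(\xi,\psi)$ uniformly for $\tau\in[0,\tau_1]$. Suppose that, for some $c>0$,*
$$\langle H(\tau,\xi,\psi)-H(\tau,\xi,\tilde\psi),\psi-\tilde\psi\rangle\le-c\|\psi-\tilde\psi\|^2 .$$
*Let $(\bar\xi,\bar\psi)$ solve $\bar\xi'=F(\tau,\bar\xi,\bar\psi)$, $H(\tau,\bar\xi,\bar\psi)=0$. For $\mu\downarrow0$, suppose that on $[\tau_\mu,\tau_1]$*
$$\xi'=F+r,\qquad\mu\psi'=H+\tilde r,\qquad\|r\|+\|\tilde r\|\le o(1)(1+\|\xi\|+\|\psi\|),$$
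*where $\tau_\mu\to0$, $\xi(\tau_\mu)\to\bar\xi(0)$ and $\mu\psi(\tau_\mu)\to0$. Then $\xi\to\bar\xi$ uniformly, and $\psi\to\bar\psi$ uniformly on compact subsets of $(0,\tau_1]$.*

*Proof.* Strong monotonicity makes the zero of $H$ unique, Lipschitz in $\xi$ and locally Lipschitz in $\tau$. Thus $\bar\psi$ is Lipschitz. Put $U=\|\xi-\bar\xi\|$ and $Z=\|\psi-\bar\psi\|$. For small $\mu$ and a constant $C$, almost everywhere,
$$U'\le C(U+Z)+o(1),\qquad\mu Z'\le-\tfrac c2Z+CU+o(1).$$
Gronwall's inequality applied to $U+(2C/c)\mu Z$ gives $U\to0$ uniformly. The second inequality then gives $Z(\tau)\le o(1/\mu)e^{-c(\tau-\tau_\mu)/(2\mu)}+o(1)$. □

### *3.2. A Universal Second-Order Equation*

Coordinates in this subsection are numbered from $0$.

**Lemma 2.** *For every $d$ there are $n_1,k_1$ with the following property. For every continuous $v:[0,1]\to\mathbb R^d$ and $\varepsilon>0$, some equation*
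$$\xi'=\sum_{j=1}^{k_1}\beta_j|\alpha_j^T\xi|,\qquad\alpha_j,\beta_j\in\mathbb R^{n_1}, \tag{4}$$
*has a solution with $\xi_0\equiv1$ and $|\xi_i-v_i|<\varepsilon$ on $[0,1]$ for $1\le i\le d$.*

*Proof.* We first approximate $v$ by a quadratic system. Let $d=1$. Divide $[0,1]$ into $r$ equal cells on which $v$ oscillates by at most $\varepsilon$, and let $\theta_j$ be their midpoints. The numbers $e^{\theta_j}$ are distinct powers of the transcendental number $e^{1/(2r)}$, so they are rationally independent. By Kronecker's density theorem, there is $c$ such that each $\varepsilon\cos(ce^{\theta_j})$ differs by less than $\varepsilon/r$ from the increment of $v$ on cell $j$.

Let $k_H(\theta)$ be the multiple of $\exp(-H\cos2\pi r\theta)$ with integral one on each cell. It concentrates at the midpoints as $H\to\infty$. For large $H$,
$$\xi_1(\theta)=v(0)+\varepsilon\int_0^\theta k_H(u)\cos(ce^u)\,du$$
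is within $\varepsilon$ of $v$ at the cell endpoints, hence within $3\varepsilon$ everywhere. The seven functions
$$\xi_1,\quad k_H,\quad e^\theta,\quad\cos(ce^\theta),\quad\sin(ce^\theta),\quad\cos2\pi r\theta,\quad\sin2\pi r\theta$$
solve an autonomous system of degree two. For general $d$, take $d$ such systems.

Adjoin $\xi_0\equiv1$. The vector field can then be written as $\sum_j\beta_j(\ell_j^T\xi)^2$, where the forms $\ell_j^T\xi$ are the sums $\xi_i+\xi_{i'}$, $i\le i'$, and $\beta_{j,0}=0$. We have
$$\frac1{2\pi}\int_0^{2\pi}|z+\sin u|\,du=\frac2\pi+\frac{z^2}\pi+O(z^4).$$
So the field is the locally uniform limit, as $\mu\to0$, of the mean over $u$ of
$$F(\xi,u)=\pi\mu^{-2}\sum_j\beta_j\big(|\mu\ell_j^T\xi+\sin u|-|\sin u|\big).$$
Fix $\mu$ so small that the solution $\bar\xi$ of the mean field $\bar F$ is within $\varepsilon$ of the quadratic solution. As $H'\to\infty$, the integrals $\int_0^\theta[F(\bar\xi(u),H'u)-\bar F(\bar\xi(u))]\,du$ tend to zero uniformly. By Gronwall's inequality, the solution of $\xi'=F(\xi,H'\theta)$ tends to $\bar\xi$.

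Finally, adjoin $z_1=\sin H'\theta$ and $z_2=\cos H'\theta$. They satisfy
$$z_1'=H'(|\xi_0+z_2|-|\xi_0|),\qquad z_2'=-H'(|\xi_0+z_1|-|\xi_0|).$$
The complete system has the form (4), its size depends only on $d$, and its error is below $5\varepsilon$ for large $H'$. As $\varepsilon$ is arbitrary, this suffices. □

From now on,
$$n=n_1+4k_1,\qquad\Gamma=0_{n_1}\oplus J\oplus\dots\oplus J\in\mathbb R^{n\times n}.$$

**Theorem 2.** *For every continuous $v:[0,1]\to\mathbb R^d$ and $0<\varepsilon<1$, there are $\tau_1>0$ and data $A,D,V^*$ such that the solution of*
$$P''=(A+\Gamma)P+DP_+,\qquad P(0)=0,\quad P'(0)=V^* \tag{5}$$
*satisfies $P_0(\theta\tau_1)>0$ and $|P_i(\theta\tau_1)/P_0(\theta\tau_1)-v_i(\theta)|<\varepsilon$ for $\theta\in[\varepsilon,1]$ and $1\le i\le d$. Here:*

- *$V^*$ is supported on the first $n_1$ coordinates;*
- *$D\ge0$ is diagonal, with $D_{00}=\dots=D_{dd}>0$;*
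- *$A$ is symmetric, with $A_{ii}\ge(V_i^*)^2+\sum_{i'\ne i}|A_{ii'}|$.*

*Proof.* Take the system (4). For each term $(\alpha,\beta)$, introduce two planar variables, one for $(\alpha,\beta)$ and one for $(-\alpha,\beta)$. The variable $\psi$ for $(\alpha,\beta)$ is coupled through the matrix $C$ with rows $(\beta+\alpha)^T$ and $(\beta-\alpha)^T$. Consider
$$\xi'=A_1\xi+\sum C^T\psi+\mu\xi_+,\qquad\mu\psi'=(J-I)\psi+C\xi+\tfrac23\psi^{(1)}_+\mathbf e,\qquad\psi(0)=0, \tag{6}$$
where the sum runs over all planar variables and $A_1=-2\sum_j(\alpha_j\alpha_j^T+\beta_j\beta_j^T)$.

The fast field satisfies Lemma 1 with $c=1/3$. Its zero is
$$\psi=(\alpha^T\xi,\ \beta^T\xi)^T+\tfrac12(\alpha^T\xi)_+(1,1)^T,$$
and there
$$C^T\psi=(\alpha\alpha^T+\beta\beta^T)\xi+(\beta\alpha^T-\alpha\beta^T)\xi+\beta(\alpha^T\xi)_+ .$$
The skew terms for $\pm\alpha$ cancel, and $A_1$ cancels the symmetric terms. Thus (6) reduces to (4) as $\mu\to0$.

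Fix a small $\mu$. In the time $t=\theta/\mu$, the vector $V=(\xi,\sqrt\mu\,\psi)$ solves
$$\dot V=F(V):=(A_0+\Gamma)V+DV_+,\qquad V(0)=V^*:=(\xi(0),0).$$
Here $A_0$ is symmetric, and $D\ge0$ is diagonal with first $n_1$ entries $\mu^2$.

Now put $A=A_0+H^2I$ and $\mu'=1/(4H^2)$. Write the solution of (5) as $P(\tau)=(2H)^{-1}e^{H\tau}\tilde V(\tau/(2H))$. Since $F$ is positively homogeneous, $Y=\tilde V+\mu'\dot{\tilde V}$ satisfies
$$\dot Y=F(\tilde V),\qquad\mu'\dot{\tilde V}=Y-\tilde V,\qquad Y(0)=V^*,\quad\tilde V(0)=0 .$$
By Lemma 1, $\tilde V\to V$ uniformly on $[\varepsilon/\mu,1/\mu]$ as $H\to\infty$. Large $H$ also gives the required diagonal dominance. Take $\tau_1=2H/\mu$. □

### *3.3. Construction of the Network*

We first build a network of planar blocks with unequal thresholds,
$$\dot{\mathbf x}=-\mathbf q+G(\mathbf a_0-\mathbf a),\qquad\mathbf q=\mathbf x-\mathbf a, \tag{7}$$
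where $\mathbf a$ is the blockwise soft threshold of $\mathbf x$ and $G\succeq0$.

**The core.** The core has $l_0$ blocks, all with threshold $1$. Until Section 3.6, its state and output are written $x$ and $a$. It contains $n$ pairs of *carriers* $x_i^\pm$ and a family of *couplers* $x_j$. The indices $i$ and $j$ refer to these two disjoint families.

Each coupler has a wiring vector $c_j\in\mathbb R^n$. Let $\chi_i$ be the standard basis vectors. There are two *linear* couplers for each of the vectors $\chi_i$ and $\chi_i\pm\chi_{i'}$, $i<i'$. There is one *rectifying* coupler for each $\chi_i$. Put $\sigma_j(p)=p$ for linear couplers and $\sigma_j(p)=p_+$ for rectifying ones.

With $\tilde a_i=(a_i^+-a_i^-)/2$, define
$$(W_0a)_i^\pm=\pm\Big(\sum_{i'}\Gamma_{ii'}J\tilde a_{i'}+\tfrac12\sum_jc_{j,i}a_j^{(1)}\mathbf e\Big),\qquad(W_0a)_j=\sum_ic_{j,i}\tilde a_i^{(1)}\mathbf e .$$
This matrix is symmetric, because both $\Gamma$ and $J$ are skew. Fix $\omega>0$ with
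$$\omega(1+2\|W_0\|)\le1/100, \tag{8}$$
and put $W=\omega W_0$ and $\vartheta=(1+\omega)/\omega$.

**The sources.** There are $K=2l_0+1$ sources, indexed by $\alpha=0,\dots,2l_0$. Source $0$ is the *clock*. Each source has a *signal block* $X_\alpha$ with threshold $1/\Lambda$, and blocks $Y_\alpha^+,Y_\alpha^-$ with thresholds $2L,L$. Here $L$ and $\Lambda$ are positive integers. The vector $\mathbf a_0$ is supported on the signal blocks.

We use the orthonormal coordinates
$$\Sigma_\alpha=(Y_\alpha^++Y_\alpha^-)/\sqrt2,\qquad\Delta_\alpha=(Y_\alpha^+-Y_\alpha^-)/\sqrt2,$$
and denote the corresponding parts of $\mathbf a$ and $\mathbf q$ by subscripts. Put $B_0=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, and $B_\alpha=I$ for $\alpha\ge1$.

Let $E:\mathbb R^2\to\mathbb R^{2l_0}$ copy a vector into every carrier and put zero in the couplers. Choose $L$ so that $L'=L\sqrt{\omega/8}$ is at least $\max(2\|E\|,4\sqrt{l_0})$. For $u=(u_\alpha)\in\mathbb R^{2K}$, define
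$$Ru=Eu_0/L'+\big(I-EE^T/L'^2\big)^{1/2}\big(u_\alpha^{(1)}\big)_{\alpha\ge1}.$$
Then $RR^T=I$. Finally, define the symmetric matrix $G$ by
$$\mathbf a^TG\mathbf a=\sum_\alpha\|a_{X_\alpha}+B_\alpha a_{\Sigma_\alpha}\|^2+\|a_\Delta\|^2+a^T(I-W)a+\|\sqrt\omega\,a+Ra_\Delta\|^2 . \tag{9}$$
The matrix $G$ is positive semidefinite and depends only on $d$. Its principal submatrix on the signal blocks is the identity.

By (7) and (9),
$$\dot x=-x+Wa-\sqrt\omega(\sqrt\omega a+Ra_\Delta),\qquad\dot\Delta=-\Delta-R^T(\sqrt\omega a+Ra_\Delta). \tag{10}$$
Put $f=\sqrt\omega R\Delta$, $z=x-f$ and $u_\alpha=\sqrt2\,q_{\Delta_\alpha}/L$. Since $a_\Delta=\Delta-q_\Delta$, we obtain
$$x=z+f,\qquad\dot z=-z+Wa,\qquad\dot f=-2f-\omega a+2\rho,\qquad\rho=L'Ru . \tag{11}$$
We always have $\|u_\alpha\|\le3$. When both $Y_\alpha^\pm$ are active,
$$u_\alpha=2Y_\alpha^+/\|Y_\alpha^+\|-Y_\alpha^-/\|Y_\alpha^-\| . \tag{12}$$
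By (8) and (11), $z$ and $f$ are bounded uniformly in $t$ and $\mathbf a_0$. By (10), so is $\Delta$.

### *3.4. Behavior of the Sources*

The sources turn large signal entries into a constant bias and a slowly rotating unit vector. For a small $\gamma>0$, put
$$t_1=5\log(1/\gamma),\qquad w(t)=(\cos\vartheta\gamma^2t,\ \sin\vartheta\gamma^2t)^T .$$
Given unit vectors $u_\alpha^*$ and a number $T_1>0$, choose
$$\mathbf a_0[X_0]=T_0(2,-1)^T,\qquad\mathbf a_0[X_\alpha]=T_1u_\alpha^*\quad(\alpha\ge1), \tag{13}$$
where $T_0=c_0/(\vartheta\gamma^2)$ and $c_0=(3L-1/\Lambda)/(5\sqrt2)$.

**Lemma 3.** *(a) For $\alpha\ge1$ and every $t>0$, $u_\alpha(t)\to u_\alpha^*$ as $T_1\to\infty$.*

*(b) For fixed $\tau_1$, uniformly for $t_1\le t\le\tau_1/\gamma$,*
$$\|u_0-w\|=O(\gamma^2t_1),\qquad w^Tu_0=1+O(\gamma^3).$$

*Proof.* Drop the index $\alpha$, and put $Z=X+B\Sigma$ and $\Theta=\Sigma-B^TX$. Equations (7) and (9) give
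$$\dot Z=(I+BB^T)(\mathbf a_0[X]-Z)+O(1),\qquad\dot\Theta=B^Tq_X-q_\Sigma=O(1).$$
Also $(I+B^TB)\Sigma=\Theta+B^TZ$.

For $\alpha\ge1$, this yields $\Sigma=\frac12(1-e^{-2t})T_1u_\alpha^*+O(1+t)$. Since $\Delta$ is bounded, (a) follows from (12).

For the clock and $t\ge t_1$, we have $Z=T_0(2,-1)^T+O(1)$. Hence
$$\Sigma=T_0\mathbf e+(I+B^TB)^{-1}\Theta+O(1),\qquad X=T_0(1,-1)^T+O(t).$$
As $t/T_0=O(\gamma)$, all three blocks are active, and
$$q_\Sigma=\frac{3L}{\sqrt2}\mathbf e+O(\gamma),\qquad B^Tq_X=\frac1{\sqrt2\Lambda}\mathbf e+O(\gamma).$$
Integration gives $\Theta=-5c_0t\,\mathbf e+O(t_1)$, and so
$$\Sigma=T_0\mathbf e+c_0t(-3,1)^T+O(t_1).$$
Both $Y^\pm$ therefore have polar angle $\vartheta\gamma^2t+O(\gamma^2t_1)$. Now (12) gives (b), since $(\gamma^2t_1)^2=O(\gamma^3)$. □

The variables $(x,\Delta,X_0,\Sigma_0)$ obey a Lipschitz system with the bounded inputs $u_\alpha$, $\alpha\ge1$. We call it the *ideal system* when these inputs are replaced by $u_\alpha^*$. By Lemma 3(a) and Gronwall's inequality, the actual solution tends to the ideal one as $T_1\to\infty$, uniformly on bounded time intervals. The proof of Lemma 3(b) applies unchanged to the ideal system, in which
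$$\rho(t)=Eu_0(t)+\rho^*$$
with $\rho^*$ constant. By the choice of $L$, every $\rho^*$ whose blocks have norm at most $2$ is obtained from suitable $u_\alpha^*$.

### *3.5. Convergence to the Second-Order Equation*

Fix data $A,D,V^*,\tau_1$ from Theorem 2. Diagonal dominance gives $A=\sum_c\varsigma_c\,cc^T$, where
$$\varsigma_{\chi_i\pm\chi_{i'}}=(\pm A_{ii'})_+,\qquad\varsigma_{\chi_i}=A_{ii}-\sum_{i'\ne i}|A_{ii'}|\ge(V_i^*)^2 .$$
Assign gains $g_j$ to the couplers as follows:

- the two linear couplers on $\chi_i$ receive $-V_i^*\pm\sqrt{\varsigma_{\chi_i}-(V_i^*)^2}$;
- the two linear couplers on any other $c$ receive $\pm\sqrt{\varsigma_c}$;
- the rectifying coupler on $\chi_i$ receives $\sqrt{2D_{ii}}$.

Then
$$\tfrac12\sum_jg_jc_j\,\sigma_j(g_jc_j^TP)=AP+DP_+,\qquad-\tfrac12\sum_{j\text{ linear}}g_jc_j=V^* . \tag{14}$$

The gains enter only through the bias. Put
$$\eta=\gamma^{5/2},\qquad\beta_i=(1+\omega)\gamma V_i^*\mathbf e,\qquad\nu_j=\Big(\vartheta\gamma g_j,\ \sqrt{1-(\vartheta\gamma g_j)^2}\Big)^T .$$
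Let $\rho^*$ equal $\eta(\mathbf e\pm\beta_i)$ on $x_i^\pm$, equal $\nu_j$ on a rectifying coupler, and equal $(1+\eta+\omega\eta/2)\nu_j$ on a linear coupler.

**Theorem 3.** *For the ideal system there is $\kappa=\kappa(\gamma)>0$ such that, for the rectifying coupler $j$ on each $\chi_i$,*
$$\kappa^{-1}e^{\tau/\gamma}\big(\|x_j(\tau/\gamma)\|-1\big)\longrightarrow g_j\big[(1+\omega)P_i(\tau)-\omega P_i(\tau)_+\big]$$
*as $\gamma\to0$, uniformly on compact subsets of $(0,\tau_1]$. Here $P$ solves (5).*

*Proof.* Constants may depend on everything fixed so far, but not on $\gamma$. Throughout, $t\le\tau_1/\gamma$ and $t_0=4t_1$.

*Step 1: exact change of variables.* With $W$ switched off, coupler $j$ would follow $r_j(t)\nu_j$, where
$$\dot r_j=-2r_j-\omega(r_j-1)_++2\|\rho_j^*\|,\qquad r_j(0)=0 .$$
The limit $r_j^*$ is $1$ for a rectifying coupler and $1+\eta$ for a linear one, and $0\le r_j^*-r_j\le2e^{-2t}$. The corresponding outputs are $0$ and $(\eta-\phi(t))\nu_j$. The function $\phi$ is the same for all linear couplers, and $0\le\phi\le\min(\eta,2e^{-2t})$. Define
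$$\kappa=\gamma\Big(\eta+\int_0^\infty e^t\phi\,dt\Big),\qquad\text{so that}\quad\gamma^{7/2}\le\kappa=O(\gamma^{9/4}).$$

By (11), $z_i^\pm=\pm z_i$ for some $z_i$. Put $f_i=(f_i^+-f_i^-)/2$ and $\bar x_i=(x_i^++x_i^-)/2$. Define
$$\begin{aligned}(\zeta_i,\psi_i,b_i)&=\kappa^{-1}e^t\big(z_i+\eta\beta_i,\ f_i-\eta\beta_i,\ \tilde a_i\big),\\(\zeta_j,\psi_j,b_j)&=\kappa^{-1}e^t\big(z_j,\ f_j-r_j\nu_j,\ a_j-h(r_j\nu_j)\big).\end{aligned}$$
Then
$$x_i^\pm=\bar x_i\pm\kappa e^{-t}(\zeta_i+\psi_i),\qquad x_j=r_j\nu_j+\kappa e^{-t}(\zeta_j+\psi_j). \tag{15}$$
Using (11), (14) and $\omega\vartheta=1+\omega$, we find
$$\begin{aligned}\dot\zeta_i&=\omega\sum_{i'}\Gamma_{ii'}Jb_{i'}+\frac\omega2\sum_jc_{j,i}b_j^{(1)}\mathbf e+\kappa^{-1}e^t\phi\,\beta_i,\\\dot\zeta_j&=\omega\sum_ic_{j,i}b_i^{(1)}\mathbf e,\qquad\qquad\dot\psi=-\psi-\omega b .\end{aligned} \tag{16}$$
Initially, $\zeta_i=-\psi_i=\eta\beta_i/\kappa$ and $\zeta_j=\psi_j=0$.

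*Step 2: the initial interval.* Since $h$ is 1-Lipschitz, $\|b\|\le\|\zeta\|+\|\psi\|$ on each block. By the definition of $\kappa$, the initial value of $\zeta_i$ and the integral of its forcing over $[0,\infty)$ add up to $(1+\omega)V_i^*\mathbf e$. The matrix acting on $b$ in the equation for $\zeta$ has norm at most $2\omega\|W_0\|$. Thus (8) gives
$$\|\zeta\|+\|\psi\|=O(e^{t/100}). \tag{17}$$
The displacements in (15) are therefore $O(\kappa e^{-0.99t})$.

The derivative of $h$ is zero inside the unit disk. Outside it,
$$h'(x)=(1-1/\|x\|)I+xx^T/\|x\|^3 . \tag{18}$$
On the segment from $r_j\nu_j$ to $x_j$, the first coordinate is $O(\gamma)$ and the norm is at most $1+O(\gamma^2)$. So the first row of $h'$ is $O(\gamma)$ there, and $b_j^{(1)}=O(\gamma e^{t/100})$.

For $i<n_1$, row $i$ of $\Gamma$ vanishes. Since $e^{t_0/100}=\gamma^{-1/5}$ and $\int_{t_0}^\infty e^t\phi\,dt\le2\gamma^{20}$, integrating (16) gives
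$$\zeta_i(t_0)=(1+\omega)V_i^*\mathbf e+o(1). \tag{19}$$
For $i\ge n_1$, we have $\beta_i=0$. These variables start at zero, and $\Gamma$ couples them only to each other. Their remaining input is $O(\gamma e^{t/100})$, so they are $O(\gamma te^{t/100})$ by Gronwall's inequality. Hence (19) holds for all $i$.

*Step 3: the carriers slide along the threshold.* For $t\ge t_1$, (11) and the displacement bound give
$$\dot{\bar x}_i=-2\bar x_i-\omega h(\bar x_i)+2u_0+2\eta\mathbf e+O(\gamma^3).$$
We have $\|h(\bar x_i)\|\le\|\bar x_i-w\|$ and $\dot w=O(\gamma^2)$. By Lemma 3(b),
$$\tfrac d{dt}\|\bar x_i-w\|\le-\|\bar x_i-w\|+O(\gamma^2t_1).$$
Thus $\|\bar x_i-w\|=O(\gamma^2t_1)$ for $t\ge2t_1$.

For these times, $\varrho=w^T(\bar x_i-w)$ equals $\|\bar x_i\|-1+O(\gamma^3)$. Using $w^T\dot w=0$ and Lemma 3(b) again,
$$\dot\varrho=-2\varrho-\omega\varrho_++2\eta+O(\gamma^3).$$
Consequently, for $t\ge t_0$ and $\tau=\gamma t$,
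$$\|\bar x_i\|-1=\frac{2\eta}{2+\omega}+O(\gamma^3),\qquad\nu_i:=\frac{\bar x_i}{\|\bar x_i\|}=(1,\vartheta\gamma\tau)^T+O(\gamma^2t_1). \tag{20}$$

*Step 4: the outputs.* Define vectors $\hat P,Q\in\mathbb R^n$ by
$$\hat P_i=\gamma\int_0^tb_i^{(1)}\,dt,\qquad Q_i=\zeta_i^{(1)}/(1+\omega).$$
By (16), exactly,
$$\zeta_i^{(2)}=\omega\gamma^{-1}(\Gamma\hat P)_i,\qquad\zeta_j=\omega\gamma^{-1}(c_j^T\hat P)\mathbf e .$$
Put $\mathcal N=1+\|\hat P\|+\|Q\|+\|\psi\|$. Then $\|\zeta+\psi\|=O(\mathcal N/\gamma)$.

For $t\ge t_0$, the displacements in (15) are $O(\gamma^{19})$, much smaller than $\eta$. Thus the carriers and linear couplers stay outside the disk. By (18) and (20), $h'=\nu\nu^T+O(\eta)$ on the relevant segments, where $\nu$ is the direction $\nu_i$ or $\nu_j$ of the block.

For a rectifying coupler, $e^t(1-r_j)\le2\gamma^{20}$. Expanding the norm in (15) gives
$$\kappa^{-1}e^t(\|x_j\|-1)=\nu_j^T(\zeta_j+\psi_j)+O(\gamma^{16}\mathcal N), \tag{21}$$
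and $x_j/\|x_j\|=\nu_j+O(\gamma^{19})$. With $\sigma_i$ the identity, every block therefore satisfies
$$b=\nu\,\sigma\big(\nu^T(\zeta+\psi)\big)+O(\gamma^{3/2}\mathcal N).$$
Put
$$p_i=(1+\omega)(Q+\tau\Gamma\hat P)_i+\psi_i^{(1)},\qquad p_j=\sigma_j\big((1+\omega)g_jc_j^T\hat P+\psi_j^{(2)}\big).$$
Substituting the directions $\nu_i$ and $\nu_j$, we obtain
$$\begin{aligned}b_i^{(1)}&=p_i+O(\gamma^{1/2}\mathcal N),&b_i^{(2)}&=\vartheta\gamma\tau p_i+O(\gamma^{3/2}\mathcal N),\\b_j^{(2)}&=p_j+O(\gamma^{1/2}\mathcal N),&b_j^{(1)}&=\vartheta\gamma g_jp_j+O(\gamma^{3/2}\mathcal N).\end{aligned}$$

*Step 5: the limit.* Let $p=(p_i)\in\mathbb R^n$. For $t\ge t_0$, the forcing in (16) is $O(\gamma^{17})$. In the time $\tau$, up to errors $O(\gamma^{1/2}\mathcal N)$, system (16) becomes
$$\hat P'=p,\qquad Q'=-\tau\Gamma p+\tfrac12\sum_jg_jc_jp_j,$$
$$\gamma\psi_i'=-\psi_i-\omega p_i\mathbf e,\qquad\gamma\psi_j'=-\psi_j-\omega p_jJ\mathbf e .$$
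The fast field satisfies Lemma 1 with $c=1$, since each $\sigma_j$ is nondecreasing. At the time $\tau=\gamma t_0\to0$, (17) and (19) give $\hat P\to0$, $Q\to V^*$ and $\gamma\psi\to0$. Hence Lemma 1 applies.

At the zero of the fast field,
$$p=Q+\tau\Gamma\hat P,\qquad p_j=\sigma_j(g_jc_j^T\hat P),\qquad\psi_j^{(2)}=-\omega p_j .$$
Differentiating the first identity and using (14), the limit satisfies
$$\hat P''=Q'+\Gamma\hat P+\tau\Gamma p=(A+\Gamma)\hat P+D\hat P_+,$$
with $\hat P(0)=0$ and $\hat P'(0)=V^*$. So the limit is $P$. Finally, the right side of (21) equals $(1+\omega)g_j\hat P_i+\psi_j^{(2)}+O(\gamma\mathcal N)$, which has the stated limit. □

### *3.6. The Measurement Matrix and Convergence of Support*

*Proof of Theorem 1.* *Equal thresholds.* Let $\lambda_s\in\{1/\Lambda,1,L,2L\}$ be the threshold of block $s$ in (7). Replace this block by $(\Lambda\lambda_s)^2$ copies. Let $U\mathbf x$ hold $\mathbf x[s]/(\Lambda\lambda_s)$ in each copy, padded with zeros to length $m$. Add zero blocks until there are $l$ blocks. Then
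$$U^TU=I,\qquad h(\lambda\Lambda U\mathbf x)=\lambda\Lambda U\mathbf a .$$
Each signal block has a single copy, and these copies form $S$. Let $s_i$ be one copy of the rectifying coupler on $\chi_i$. For a matrix $\Xi$ chosen below, put
$$\Phi=\begin{pmatrix}G^{1/2}U^T\\\Xi(I-UU^T)\end{pmatrix},\qquad a_0=\lambda\Lambda U\mathbf a_0 .$$
Since $\Phi^T\Phi U=UG$, the solution of (3) is exactly $\lambda\Lambda U\mathbf x(t)$. In particular, each copy of a core block equals $\lambda$ times that block.

*Block RIP.* Let $a$ have at most $k$ nonzero blocks. By Cauchy–Schwarz, the part of $U^Ta$ outside the signal blocks has norm at most $\sqrt k\|a\|/\Lambda$. The principal submatrix of $G-I$ on the signal blocks vanishes, so
$$|a^TU(G-I)U^Ta|\le2\|G-I\|\sqrt k\,\|a\|^2/\Lambda .$$
Fix $\Lambda\ge4(1+\|G\|)\sqrt k/\delta$. The right side is then at most $\frac\delta2\|a\|^2$.

The vectors $(I-UU^T)a$ lie in at most $l^k$ subspaces of dimension at most $km$. The singular values of an $M'\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt{M'}$ with probability at least $1-2e^{-t^2/2}$ [18, Corollary 5.35]. By a union bound, some $\Xi$ with $O(\delta^{-2}k(m+\log l))$ rows preserves squared norms on all these subspaces within a factor $1\pm\delta/2$. Hence $\delta_k\le\delta$. The matrix $G$ has at most $7K\le7k$ rows, which gives the bound on $M$. None of these choices depends on $v$ or $\varepsilon$.

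*Proof of (i).* Take the data of Theorem 2, choose the bias of Section 3.5, and put $T=\tau_1/\gamma$. The rectifying couplers on $\chi_0,\dots,\chi_d$ have equal positive gains. By Theorem 3, the output ratios in the ideal system converge to $(P_i/P_0)_+$, uniformly for $\theta\in[\varepsilon,1]$. On the compact set where $v_i\le-\varepsilon$, we have $P_i<0$, so the coupler is strictly below its threshold for small $\gamma$. Where $v_i\ge\varepsilon$, it is strictly above.

Fix such a $\gamma$. The assertions of (i) are now strict inequalities on compact time sets. They therefore hold for the actual system when $T_1$ is large enough. We may also assume that $T_0,T_1\ge2$.

*Proof of (ii).* Put $\hat a=h(a_0)$, $\hat q=\Phi^T\Phi(a_0-\hat a)$ and $\hat x=\hat a+\hat q$. As $G$ is the identity on the signal blocks, $\hat x[s]=a_0[s]$ for $s\in S$, and these blocks have norm at least $2\lambda$. For $s\notin S$,
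$$\|\hat x[s]\|\le\lambda\|G\|\sqrt K/\Lambda\le\lambda/2 .$$
So $h(\hat x)=\hat a$, and $\hat x$ is an equilibrium. Define
$$\mathcal E(a)=\tfrac12\|\Phi(a-\hat a)\|^2+\tfrac\lambda2\sum_{s\notin S}\|a[s]\| .$$
By the RIP, $\mathcal E$ vanishes only at $\hat a$. Expanding (2) gives $V_b(a)-V_b(\hat a)\ge\mathcal E(a)$, so $\hat a$ is the unique minimizer.

The function $\frac12\|h(x)\|^2$ is convex, with 1-Lipschitz gradient $h$. Therefore
$$\mathcal L=\tfrac12\|a\|^2-\tfrac12\|\hat a\|^2-\hat a^T(x-\hat x)\ge\tfrac12\|a-\hat a\|^2 .$$
Along (3),
$$\dot{\mathcal L}=-(a-\hat a)^T(q-\hat q)-\|\Phi(a-\hat a)\|^2\le-\mathcal E(a).$$
Here we used monotonicity of the subdifferential of the norm on $S$, and $\|\hat q[s]\|\le\lambda/2$ off $S$. Thus $a$ is bounded, and so are $x$ and $\dot x$. The function $\mathcal E(a(t))$ is integrable and uniformly continuous, so it tends to zero. Hence $a\to\hat a$, and (3) gives $x\to\hat x$. □

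**Remark 1.** The ratio $\|a_0\|/\lambda$ in the construction is very large, and the outputs in (i) are exponentially small in $T$. Many more than $k$ blocks are active during the transient, so estimates that require a small active set do not apply. The theorem describes the worst case of the exact system. It makes no claim about typical matrices, or about visibility in hardware of fixed precision.

## 4. Consequences

### *4.1. Prescribed Supports and the Number of Switches*

**Corollary 1.** *Let $\Phi$ and $S$ be as in Theorem 1. For any subsets $\Omega_1,\dots,\Omega_r$ of $\{s_1,\dots,s_d\}$ and any $0<\varepsilon<1/2$, there are a noiseless signal with block support $S$ and a time $T'>0$ such that (ii) holds and*
$$\Omega(t)\cap\{s_1,\dots,s_d\}=\Omega_j\qquad\text{whenever }j-1+\varepsilon\le t/T'\le j-\varepsilon .$$
*In particular, for $m\ge2$ the number of switches cannot be bounded in terms of $\Phi$, $\lambda$, the sparsity and a lower bound on the equilibrium margin.*

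*Proof.* Choose $v_i$ continuous and equal to $1$ or $-1$ on $[(j-1+\varepsilon)/r,(j-\varepsilon)/r]$, according to whether $s_i\in\Omega_j$. Apply Theorem 1 with accuracy $\varepsilon/r$, and put $T'=T/r$. For the last assertion, alternate two different subsets. □

The hypothesis of [6, Theorem 3] holds in all these examples with the same margin $\lambda/2$. So that theorem has no version with a uniform count of switches, even under block RIP.

### *4.2. Random Amplitudes and Perturbations*

The inequalities proved for (i) are strict and concern a compact time interval. They survive all sufficiently small perturbations of $\Phi$, $y$ and $x(0)$. Suppose, for example, that the entries of the signal on $S$ are independent Gaussian variables. For the matrix of Theorem 1, every finite history in Corollary 1 then occurs with positive probability.

### *4.3. The Flow Is Not Tame*

In an o-minimal structure, the members of a definable family of subsets of the line have a uniformly bounded number of connected components [19]. By Corollary 1, the sets $\{t:s_1\in\Omega(t)\}$, indexed by $y$, violate this bound. Hence, for this $\Phi$, the map $(y,t)\mapsto x(t)$ is not definable in any o-minimal expansion of the real field. This is so although the vector field is semialgebraic and descends a convex semialgebraic cost.

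## 5. Conclusion

For blocks of length at least two, we constructed a fixed block RIP matrix on which D-BSS approximates arbitrary continuous curves before recovering the correct support of a noiseless signal. Convexity, symmetric weights, block RIP and a margin at the equilibrium therefore do not limit the complexity of the transient. The cause is the curvature of the block threshold, so the construction does not extend to scalar thresholds. We have not determined how many switches occur for typical random matrices, or how the worst case grows with $\|a_0\|/\lambda$.
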